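# Exact Conditions for Multisensory Decoding and Identification with Ideal Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when stimuli of several modalities can be recovered from the exact spike times of a population of ideal integrate-and-fire neurons with linear receptive fields. The stimuli are real trigonometric polynomials with a common temporal period. For every fixed circuit and almost every stimulus, we express the rank of the decoding matrix as a minimum over subpopulations. The formula involves only the numbers of non-duplicated spikes and the ranks of the receptive fields at each temporal frequency. It gives a necessary and sufficient condition for decoding any chosen set of modalities. The same formula holds for every stimulus that keeps the biased currents positive, for almost all thresholds and initial potentials. For receptive fields in general position and equal spike counts, we obtain the exact number of neurons needed. Dual results hold for identifying projected receptive fields.

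## 1 Introduction

A neuron that receives both sound and images reports them through one spike train. Whether a downstream observer can separate the two depends on how often the neurons of the population fire and on how their receptive fields differ.

Lazar and Slutskiy [1] formulated this question for time encoding machines [2] and reduced decoding to a linear system $\Phi u=q$. Their main theorem gives a necessary total number of spikes and a sufficient number of neurons. The two conditions do not match. The sufficient one is obtained by counting measurements, and it can fail under the stated hypotheses (Section 5).

The sharpest later results that we know are those of Adam, Scholefield and Vetterli [3, 5] and Pacholska et al. [4]. They consider $d$ random signals from the same $K$-dimensional space, mixed by a constant matrix in which every $d$ rows are independent. Their recovery condition is $\sum_i\min(n_i,K)\ge dK$, where $n_i$ counts the measurements of neuron $i$. This setting excludes unequal bandwidths, temporal filtering and degenerate mixing. Moreover, the underlying rank theorem [4] concerns sampling times with a jointly continuous distribution. Spike times are functions of the stimulus whose Jacobian is, up to row factors, the measurement matrix, so for them joint continuity is essentially the property to be proved. For general filter banks and signal-independent samples, Venkataramani and Bresler [6] found necessary density conditions, one for each set of outputs.

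In this paper we compute the rank of $\Phi$ for **every** circuit of ideal integrate-and-fire (IAF) neurons with linear receptive fields, at almost every stimulus. No circuit parameter has to be generic, and no amplitude bound is imposed. This replaces the two conditions of [1] by one that is necessary and sufficient. For trigonometric polynomials, it contains the condition of [3, 4, 5] as a special case.

For freely chosen sampling times, a formula of this shape follows from the classical theory of generic points on subspaces [7, 8]. Our contribution is to prove it for the times that the circuit itself produces. We show that, apart from explicit trivial cases, the phases of the spikes are algebraically independent over the field generated by the stimulus. The proof uses Ax's theorem [9] and a moment argument borrowed from proofs of the converse of Abel's theorem [10, 11, 12]. Jaoui and Kirby [13, Corollary 5.13] used Ax's theorem for a related statement on solutions of Kepler's equation.

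We first describe the model and prove the decoding theorem. We then treat a prescribed stimulus, derive the exact population size, transfer the results to identification, and give examples.

## 2 Modeling Stimuli, Circuits and Spike Counts

### 2.1 Modeling the Stimuli

We use the stimulus spaces of [1], with real signals and with time scaled so that the common period is $2\pi$. The imaginary unit is $j$.

**Definition 1.** Modality $m=1,\dots,M$ has $d_m$ spatial degrees of freedom and temporal order $L_m$. In a real spatial basis, it is a vector of $d_m$ real trigonometric polynomials in $t$ of degree at most $L_m$. Put $K_m=2L_m+1$. For $|l|\le\max_m L_m$, collect the coefficients of $e^{jlt}$ from all modalities into a column
$$u_l\in\mathbb C^{D_l},\qquad D_l=\sum_{m:\,L_m\ge|l|}d_m,\qquad u_{-l}=\overline{u_l}.$$
The stimuli $u=(u_l)$ form a real vector space $U$ of dimension $D=\sum_lD_l=\sum_md_mK_m$. For a set $J$ of modalities, $U_J$ is the subspace in which all other modalities vanish.

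Mono audio has $d_m=1$. For video, $d_m$ is the number of spatial Fourier modes. "Almost every" always refers to Lebesgue measure.

### 2.2 Modeling the Circuit

Real receptive fields act by integration in space and convolution in time. The dendritic current of neuron $i=1,\dots,N$ is therefore
$$v^i(t)=\sum_l h^i_lu_l\,e^{jlt},\qquad h^i_{-l}=\overline{h^i_l}.\tag{1}$$
The rows $h^i_l\in\mathbb C^{D_l}$ are coordinates for the projections of its receptive fields onto the stimulus spaces.

The neuron has bias $b^i>0$, capacitance $C^i>0$, threshold $\delta^i>0$, and potential $\zeta^i<\delta^i$ at time $0$. The potential has derivative $(b^i+v^i)/C^i$. When it reaches $\delta^i$, the neuron spikes and resets to $0$.

Put $a^i_l=h^i_l/b^i$, and define linear forms in $w\in U$ by
$$\Gamma^i(t,z)[w]=a^i_0w_0\,t+\sum_{l\ne0}a^i_lw_l\,\frac{z^l-1}{jl},\qquad \gamma^i(t)=\Gamma^i(t,e^{jt}).\tag{2}$$
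The $k$th spike time $t^i_k$, if it exists, is the smallest positive root of
$$t+\gamma^i(t)[u]=s^i_k,\qquad s^i_k=C^i(k\delta^i-\zeta^i)/b^i>0.\tag{3}$$

We record all spikes in a window $[0,T_o]$ of any finite length. Let $\nu_i$ be the number fired by neuron $i$. Consecutive spikes give the t-transform
$$b^i\big(\gamma^i(t^i_{k+1})-\gamma^i(t^i_k)\big)[u]=C^i\delta^i-b^i(t^i_{k+1}-t^i_k).$$
Stacking these equations gives the system $\Phi u=q$ of [1]. We write $\Phi_J$ for the restriction of $\Phi$ to $U_J$.

As in [1], the decoder does not use the initial potentials. A set of modalities is **determined** if every stimulus that produces the recorded spikes, from some initial potentials, agrees with $u$ on those modalities.

### 2.3 Counting Spikes

Some circuits duplicate spikes, for instance those with two identical neurons. Let $\Lambda_i=\{\tau\in\mathbb R:\gamma^i(\tau)=0\}$. By (2), this is a closed subgroup of $\mathbb R$, and $\gamma^i(t)=\gamma^i(t')$ exactly when $t-t'\in\Lambda_i$.

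**Definition 2.** Two spikes, of neurons $i$ and $i'$ that may be equal, are *copies* if $\gamma^i=\gamma^{i'}$ and their times differ by an element of $\Lambda_i$. Join two neurons if they fired copies of each other, and call the connected components *units*. In each unit, keep one spike from each class of copies. Let $n_i$ be the number of spikes kept in unit $i$ minus one, or $0$ if the unit is silent.

Copies have the same value of $\gamma$. Hence the row space of $\Phi$ is spanned by the differences $\gamma^i(t)-\gamma^i(t')$ between kept spikes of the same unit.

**Remark 1.** If the normalized fields $a^i$ are pairwise distinct and every $a^i_0\neq0$, there are no copies. The units are then the neurons, and $n_i=(\nu_i-1)_+$.

## 3 Multisensory Decoding

For a set $S$ of units and a set $J$ of modalities, let $H_l(S,J)$ be the matrix with rows $a^i_l$, $i\in S$, restricted to the columns belonging to $J$. Define
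$$R(J)=\min_S\Big\{\sum_{i\notin S}n_i+\sum_l\operatorname{rank}H_l(S,J)\Big\}.\tag{4}$$
We omit $J$ when it contains all modalities.

### 3.1 Decoding with an Arbitrary Circuit

**Theorem 1. (Exact Multisensory Decoding)** *Fix any circuit as in Section 2.2, including its initial potentials, and any window. For almost every $u\in U$, the following hold for every set $J$ of modalities.*

*(a) $\operatorname{rank}\Phi_J=R(J)$.*

*(b) The modalities in $J$ are determined if and only if $R-R(J^c)=\sum_{m\in J}d_mK_m$. In that case they are the corresponding components of $\Phi^+q$, where $\Phi^+$ is the pseudoinverse.*

*In particular, the whole stimulus is determined if and only if*
$$\sum_{i\notin S}n_i\ \ge\ \sum_l\big(D_l-\operatorname{rank}H_l(S)\big)\qquad\text{for every set }S\text{ of units}.\tag{5}$$

The right side of (5) counts the stimulus directions to which $S$ is blind. The other units must supply at least that many measurements, and there is no further obstruction.

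We use the following published result.

**Ax's theorem [9, Corollary 1].** *Let $f_1,\dots,f_n$ be germs of analytic functions of several variables, no nontrivial rational linear combination of which is constant. If their Jacobian has generic rank $r$, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+r$ over $\mathbb C$.*

**Proof of Theorem 1.**

**Step 1: Reduction to analytic spike times.** Fix a neuron and a level $s$, and let $F(t,u)=t+\gamma(t)[u]-s$. We claim that, for almost every $u$, all real roots of $F(\cdot,u)$ are simple.

This is clear if $\gamma\equiv0$. Otherwise $\Lambda$ is countable, and for each $\tau\in\Lambda$ the equation $\partial_tF(\tau,u)=0$ defines a hyperplane or the empty set. Over $t\notin\Lambda$ we have $\partial_uF\ne0$, so $F=0$ is a $D$-dimensional manifold. The critical points of its projection to $U$ are the multiple roots. Sard's theorem proves the claim.

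If the first positive root $t^*$ is simple, then $F<0$ on $[0,t^*-\eta]$ for each small $\eta>0$, and this persists under small changes of $(u,s)$. The root supplied by the implicit function theorem thus remains the first one. It is analytic in $(u,s)$.

A *pattern* is a finite set of spike labels $(i,k)$, partitioned into groups within which $\gamma^i$ is the same. For a given pattern, consider the stimuli at which all its spikes exist, are simple roots, and include no two copies. They form an open set, which is a countable union of balls. There are countably many patterns, and for almost every $u$ the kept spikes, grouped into units, form a pattern whose open set contains $u$.

It therefore suffices to prove (a) for one pattern, almost everywhere on one such ball $O$. Units with $n_i=0$ affect neither side of (a), so we discard them.

For a spike $\alpha$ of the pattern, write $t_\alpha(u)$, $s_\alpha$, $\gamma_\alpha$, $a^\alpha_l$, and
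$$g_\alpha(u)=\gamma_\alpha(t_\alpha(u)),\qquad z_\alpha(u)=e^{jt_\alpha(u)}.$$
Differentiating (3) gives
$$dt_\alpha=-\frac{g_\alpha}{1+\gamma_\alpha'(t_\alpha)[u]}.\tag{6}$$

Call $\alpha$ *pinned* if $t_\alpha$ is constant on $O$, or equivalently if $g_\alpha\equiv0$. A unit has at most one pinned spike, since two would be copies. Call a unit *static* if $a_l=0$ for all $l\ne0$. Its spike times $s_\alpha/(1+a_0u_0)$ are rational in $u$. A spike is *free* if it is not pinned and its unit is not static.

**Step 2: For distinct free spikes $\alpha,\beta$, the forms $g_\alpha$ and $g_\beta$ are linearly independent almost everywhere on $O$.**

Otherwise, by analyticity, they are dependent throughout $O$. Work near a point where both are nonzero. By (6), $t_\beta=\varphi(t_\alpha)$ for an analytic function $\varphi$. On some interval $I$ we then have
$$\gamma_\beta(\varphi(t))=\lambda(t)\gamma_\alpha(t),\qquad s_\beta-\varphi(t)=\lambda(t)(s_\alpha-t),\tag{7}$$
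with $\lambda$ real and nonzero. The second identity comes from applying the first to $u$ and using (3).

Choose $l\ne0$ with $a^\alpha_l\ne0$, and shrink $I$ so that $e^{jlt}\ne1$ and $t\neq s_\alpha$ on it. Comparing coefficients of $w_l$ in (7) shows that $a^\beta_l=c\,a^\alpha_l$ for a constant $c\ne0$, and that
$$\lambda(t)=c\,\frac{e^{jl\varphi(t)}-1}{e^{jlt}-1}=c\,e^{jl(\varphi(t)-t)/2}\,\frac{\sin(l\varphi(t)/2)}{\sin(lt/2)}.$$
Since $\lambda$ is real and nonzero, continuity forces $\varphi(t)=t+\tau$ for a constant $\tau$. Thus $\lambda$ extends to a periodic meromorphic function. By (7), it also equals the rational function $(s_\beta-\tau-t)/(s_\alpha-t)$. It is therefore constant, and its limit at infinity gives $\lambda=1$.

Hence $\gamma_\beta(t+\tau)=\gamma_\alpha(t)$ for all $t$. Setting $t=0$ gives $\tau\in\Lambda_\beta$, and then $\gamma_\beta=\gamma_\alpha$. So $\alpha$ and $\beta$ are copies, a contradiction.

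**Step 3: No nontrivial real linear combination of free spike times is constant.**

Suppose that $\sum_{\alpha\in B}c_\alpha t_\alpha$ is constant, where $B\neq\emptyset$ and all $c_\alpha\ne0$. Fix $\alpha_0\in B$, with form $\Gamma$ and level $s$. For $(u^0,p_1,p_2)\in O\times U\times U$, define elements of $\mathbb C[t,z,z^{-1}]$ by
$$P_0=t-s+\Gamma[u^0],\qquad P_1=\Gamma[p_1],\qquad P_2=\Gamma[p_2].$$
We choose this triple so that:

1. $g_\alpha(u^0)[p_2]\ne0$ for all $\alpha\in B$;
2. the ratios $g_\alpha(u^0)[p_1]/g_\alpha(u^0)[p_2]$, $\alpha\in B$, are distinct;
3. with $P=(P_0,P_1,P_2)$, the determinant $\det(P,\partial_tP,\partial_zP)$ is a nonzero element of $\mathbb C[t,z,z^{-1}]$.

The first two conditions hold almost everywhere, by freeness and Step 2. The coefficients of the determinant in the third are polynomials on $U^3$, so that condition holds almost everywhere once it holds at one point of $U^3$. Take $l\neq0$ with $a^{\alpha_0}_l\ne0$, set $u^0=0$, and choose $p_1,p_2$ with $\gamma(t)[p_1]=\sin lt$ and $\gamma(t)[p_2]=1-\cos lt$. Then $\partial_tP=(1,0,0)$, and $P_1/P_2$ is a nonconstant function of $z$. The determinant is nonzero there, so a suitable triple exists.

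Up to sign, the determinant is $P_2^3$ times the Jacobian of $(P_0/P_2,P_1/P_2)$. These two rational functions are therefore algebraically independent over $\mathbb C$. They remain so after substituting $z=e^{jt}$ on any interval, because $t$ and $e^{jt}$ are algebraically independent.

Now restrict to $u=u^0+x_1p_1+x_2p_2$ with $x_1,x_2$ small, and write $\partial_1,\partial_2$ for the derivatives in these variables. Put
$$\xi_\alpha=\frac{g_\alpha[p_1]}{g_\alpha[p_2]},\qquad \mu_k=\sum_{\alpha\in B}c_\alpha\,\xi_\alpha^k\,\partial_2t_\alpha\quad(k\ge0).$$
By (6), $\partial_1t_\alpha=\xi_\alpha\partial_2t_\alpha$. Since $\xi_\alpha$ is a function of $t_\alpha$ alone, the form $\xi_\alpha^k\,dt_\alpha$ is closed. Consequently $\partial_2\mu_{k+1}=\partial_1\mu_k$. Our assumption gives $\mu_0=0$, so
$$\partial_2^k\mu_k=\partial_1^k\mu_0=0.$$
On the line $x_1=0$, every $\mu_k$ is thus a polynomial in $x_2$.

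Let $n=|B|$ and write $\prod_{\alpha\in B}(X-\xi_\alpha)=X^n+\sum_{k'<n}e_{k'}X^{k'}$. Then
$$\sum_{k'<n}\mu_{k+k'}\,e_{k'}=-\mu_{k+n},\qquad 0\le k<n.$$
The matrix of this system is $V\operatorname{diag}(c_\alpha\partial_2t_\alpha)V^{T}$, where $V=[\xi_\alpha^k]$ is a Vandermonde matrix. It is invertible near $x_2=0$ by conditions 1 and 2. So the $e_{k'}$ are rational in $x_2$ on this line, and $\xi_{\alpha_0}$ is algebraic over $\mathbb C(x_2)$.

On the same line, however, $x_2=-P_0/P_2$ and $\xi_{\alpha_0}=P_1/P_2$, evaluated at $(t_{\alpha_0},e^{jt_{\alpha_0}})$. The time $t_{\alpha_0}$ ranges over an interval by condition 1. This contradicts the independence of the two ratios.

**Step 4: The phases $z_\alpha$ of the free spikes are algebraically independent over $\mathbb C(u)$.**

Here $\mathbb C(u)$ is the field generated by the $D$ coordinates of $u$. All fields below lie in the fraction field $\mathbb F$ of the complex-valued real-analytic functions on $O$.

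Suppose there are $n$ free spikes, and that the Jacobian of their times has generic rank $r$. By Step 3 and Ax's theorem, applied to the functions $jt_\alpha$, the field $\mathbb E$ generated by their times and phases has transcendence degree at least $n+r$.

Near a point of rank $r$, complete $r$ of these times to a coordinate system using $D-r$ linear coordinates of $u$. All elements of $\mathbb E$ depend only on the first $r$ coordinates. The other $D-r$ are therefore algebraically independent over $\mathbb E$, and $\mathbb E(u)$ has transcendence degree at least $n+D$.

On the other hand, (3) reads
$$(1+a^\alpha_0u_0)\,t_\alpha=s_\alpha-\sum_{l\ne0}a^\alpha_lu_l\,\frac{z_\alpha^l-1}{jl},\tag{8}$$
so $t_\alpha\in\mathbb C(u,z_\alpha)$. Thus $\mathbb E(u)$ is generated by the $D$ coordinates and the $n$ phases. These $n+D$ generators must be algebraically independent.

**Step 5: A dependent measurement exhausts its unit.**

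Restrict all linear forms to $U_J$ and regard them as row vectors over $\mathbb F$. In each unit choose a reference spike $o$, taking the pinned spike if there is one. Each other spike $\alpha$ of unit $i$ gives a row $\rho_\alpha=g_\alpha-g_o$. These $n_i$ rows lie in the span $W_i$ of the forms $w\mapsto a^i_lw_l$. Different frequencies use different coordinates, so
$$\dim\sum_{i\in S}W_i=\sum_l\operatorname{rank}H_l(S,J).\tag{9}$$

*Claim.* If a row $\rho_\alpha$ of unit $i$ lies in the span of a set $B$ of other rows, then all of $W_i$ lies in that span.

For a static unit, $\rho_\alpha=(t_\alpha-t_o)a^i_0$ spans $W_i$, and the claim is clear. Otherwise $\alpha$ is free. Let $\mathbb F_0$ be generated by $\mathbb C(u)$ and the phases of all free spikes other than $\alpha$. By Step 4, $z_\alpha$ is transcendental over $\mathbb F_0$.

Every $g_\beta$ with $\beta\ne\alpha$ has entries in $\mathbb F_0$. This follows from (8) for free spikes and is immediate for the others. Hence the annihilator of $B$ has a basis over $\mathbb F_0$. Let $w$ be a vector of this basis, extended by zero outside $J$. Then $\rho_\alpha[w]=0$.

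Consider, in $\mathbb F_0[t,z,z^{-1}]$,
$$f=\Gamma^i(t,z)[w]-g_o[w],\qquad F=t+\Gamma^i(t,z)[u]-s_\alpha.$$
Both vanish at $(t_\alpha,z_\alpha)$. With $c=a^i_0w_0/(1+a^i_0u_0)\in\mathbb F_0$, the difference $f-cF$ does not involve $t$. It is a Laurent polynomial over $\mathbb F_0$ that vanishes at $z_\alpha$, so $f=cF$.

At $(t_o,z_o)$ we have $f=0$ and $F=s_o-s_\alpha$. The latter is nonzero, since equal levels would make $o$ and $\alpha$ copies. Thus $c=0$ and $f=0$, which means that $a^i_lw_l=0$ for all $l$. The annihilator of $B$ therefore annihilates $W_i$. This proves the claim.

**Step 6: The rank.** For every $S$, the rows of the units in $S$ span at most the dimension in (9), and there are $\sum_{i\notin S}n_i$ other rows. So the rank is at most $R(J)$.

Now take $S$ to be the set of units having a row that appears, with nonzero coefficient, in some linear relation among the rows. Every relation involves only rows of $S$. The rank is therefore $\sum_{i\notin S}n_i$ plus the rank of the rows of $S$. By Step 5, those rows span $\sum_{i\in S}W_i$. So the rank over $\mathbb F$ equals one of the expressions in (4), and hence equals $R(J)$.

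The minors are analytic on $O$, so this is also the rank at almost every point of $O$. Part (a) follows.

**Step 7: Recovery.** Every stimulus that produces the recorded spikes differs from $u$ by an element of $\ker\Phi$, and so does $\Phi^+q$.

Conversely, let $w\in\ker\Phi$. Then $c_i=\gamma^i(t^i_k)[w]$ is the same for all recorded spikes of neuron $i$. Put $c_i=0$ for a silent neuron. Replace $u$ by $u+\varepsilon w$ and $\zeta^i$ by $\zeta^i-\varepsilon b^ic_i/C^i$. Every recorded time still solves (3). For small $\varepsilon$ it is still the first root, by Step 1. The next level of each neuron, which was not reached on the compact window, is still not reached. The recording is therefore unchanged.

Thus the modalities in $J$ are determined exactly when $\ker\Phi\subseteq U_{J^c}$, that is, when $D-R=\dim U_{J^c}-R(J^c)$. This is (b). Finally, (5) restates $R=D$. $\square$

**Remark 2.** If the initial potentials are known, count time $0$ as an additional pinned spike of level $0$ for each neuron, and add the corresponding rows to $\Phi$. The proof applies unchanged, with $c_i=0$ in Step 7.

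### 3.2 Decoding a Prescribed Stimulus

The exceptional set in Theorem 1 cannot be removed (Example 4). Under the usual positivity assumption of time encoding, it can be moved from the stimulus to the spike generators.

**Theorem 2. (Decoding a Prescribed Stimulus)** *Fix any receptive fields, biases, capacitances and window. Let $u$ be any stimulus with $b^i+v^i(t)>0$ for all $i$ and $t$. For almost all thresholds and initial potentials, the conclusions of Theorem 1 hold, with the neurons as units and $n_i=(\nu_i-1)_+$.*

**Proof.** The map $t\mapsto t+\gamma^i(t)[u]$ has a positive periodic derivative, and so has an analytic inverse $\tau_i$ on $\mathbb R$. The spike times are $\tau_i(\sigma_i+k\Delta_i)$, $k\ge0$, where $\sigma_i=s^i_1$ and $\Delta_i=C^i\delta^i/b^i$. The change of variables from $(\delta^i,\zeta^i)$ to $(\sigma_i,\Delta_i)$ is linear and invertible.

There are countably many count vectors, so we may fix $(n_i)$ and use the first $n_i$ interspike intervals of each neuron. Restrict all forms to $U_J$. Let $V_i$ be the real span of these $n_i$ rows, and let $W_i$ now denote the real span of all $\gamma^i(t)$. The functions $t$ and $e^{jlt}-1$, $l\ne0$, are linearly independent, so (9) still holds.

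We claim that, for every fixed space $X$ of forms and almost every $(\sigma_i,\Delta_i)$,
$$\dim(X+V_i)=\min\{\dim X+n_i,\ \dim(X+W_i)\}.\tag{10}$$
The upper bound is clear. Let $n$ be the right side minus $\dim X$. Choose $w^1,\dots,w^n\in U_J$, annihilated by $X$, such that the functions $\gamma^i(\cdot)[w^r]$ are linearly independent. These functions vanish at $0$. Hence $f_0=1$ and $f_r=\gamma^i(\tau_i(\cdot))[w^r]$ are linearly independent analytic functions, and their Wronskian $\mathcal W$ is not identically zero. Taking finite differences of columns gives
$$\det[f_r(\sigma+k\Delta)]_{r,k=0}^n=\Delta^{n(n+1)/2}\big(\mathcal W(\sigma)+O(\Delta)\big).$$
This analytic determinant is therefore nonzero almost everywhere. Up to a nonzero factor, it is the determinant of the first $n$ rows evaluated on $w^1,\dots,w^n$. This proves (10).

Apply (10) to the spaces $X=V_1+\dots+V_{i-1}+\sum_{i'\in S}W_{i'}$ with $S\subseteq\{i+1,\dots,N\}$. They do not depend on $(\sigma_i,\Delta_i)$. By Fubini's theorem, these finitely many identities hold simultaneously almost everywhere. Using them for $i=N,\dots,1$ gives
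$$\dim\sum_iV_i=\min_S\Big\{\sum_{i\notin S}n_i+\dim\sum_{i\in S}W_i\Big\}=R(J).$$
All roots are simple, so Step 7 gives (b). $\square$

### 3.3 The Size of the Population

Say that the receptive fields are in *general position* if $\operatorname{rank}H_l(S)=\min(|S|,D_l)$ for every frequency $l$ and every set $S$ of neurons. Almost all receptive fields have this property.

**Corollary 1.** *Suppose that the receptive fields are in general position and the $a^i$ are pairwise distinct. In the setting of Theorem 1 or Theorem 2, outside its exceptional null set,*
$$\dim\ker\Phi=\max_{k\in\{0,K_1,\dots,K_M\}}\Big\{\sum_md_m\min(K_m,k)-\sum_i\min(n_i,k)\Big\}.\tag{11}$$
*The stimulus is thus determined if and only if*
$$\sum_i\min(n_i,k)\ge\sum_md_m\min(K_m,k)\qquad\text{for }k=K_1,\dots,K_M.\tag{12}$$
*If every neuron fires $\nu\ge2$ spikes, this is equivalent to*
$$N\ \ge\ \max\Big\{\sum_md_m,\ \Big\lceil\frac{D}{\nu-1}\Big\rceil\Big\}.\tag{13}$$

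**Proof.** By Remark 1, the units are the neurons. Formula (4) gives
$$D-R=\max_S\Big\{\sum_l(D_l-|S|)_+-\sum_{i\notin S}n_i\Big\}.$$
The set of frequencies with $D_l>|S|$ is either empty or one of the bands $|l|\le L_m$. Put $E(k)=\sum_md_m\min(K_m,k)$. The sum of $D_l$ over such a band is $E(K_m)$, so
$$\sum_l(D_l-|S|)_+=\max_{k\in\{0,K_1,\dots,K_M\}}\big(E(k)-k|S|\big).$$
Exchange the two maxima and use $\min_S\big(k|S|+\sum_{i\notin S}n_i\big)=\sum_i\min(n_i,k)$. This gives (11) and (12).

For equal counts, the smallest $K_m$ in (12) forces $N\ge\sum_md_m$, and the largest forces $N(\nu-1)\ge D$. Conversely, these two bounds give $E(k)\le\min(k\sum_md_m,D)\le N\min(k,\nu-1)$. $\square$

When all $K_m$ are equal, (12) is the single inequality of [4], now valid also for mixing that depends on frequency.

## 4 Multisensory Identification

Consider one neuron with known bias, capacitance and threshold, and with unknown projected receptive fields $h=(h_l)$. On trial $i=1,\dots,N$ it starts from a fixed potential $\zeta^i$ and receives a known stimulus $u^i\in U$. Its current is $\sum_lh_lu^i_le^{jlt}$. As observed in [1], this is the encoding of $h$ by $N$ neurons whose receptive fields are the test stimuli.

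**Theorem 3. (Exact Multisensory Identification)** *Fix the neuron parameters, the initial potentials and the window.*

*(a) For any test stimuli and almost every $h$, the conclusions of Theorem 1 hold with stimuli and receptive fields exchanged.*

*(b) Let $h$ be any projected receptive field with $h_l\ne0$ for all $l$. For almost every $(u^1,\dots,u^N)$, the spikes determine $h$ if and only if (12) holds with $n_i=(\nu_i-1)_+$. If every trial yields $\nu\ge2$ spikes, this is equivalent to (13).*

**Proof.** Part (a) follows from the symmetry of (1).

For (b), let $Z$ be the Borel set of pairs $(h,(u^i))$ for which (11) fails or some recorded spike is not a simple root. Almost all families of test stimuli are pairwise distinct and in general position. By (a), Corollary 1 and Fubini's theorem, $Z$ is null. Hence there is an $h^*$, with all $h^*_l\ne0$, over which the slice of $Z$ is null.

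Choose invertible matrices $G_l$ with $G_{-l}=\overline{G_l}$ and $h_l=h^*_lG_l$. They define an invertible map $G$ of $U$. The pairs $(h,(u^i))$ and $(h^*,(Gu^i))$ produce the same currents and the same spikes. Their matrices $\Phi$ differ by an invertible change of unknowns. The slice of $Z$ over $h$ is therefore the preimage of a null set under a linear isomorphism, and so is null. Step 7 completes the proof. $\square$

## 5 Examples

**Example 1. (Audio and video)** In our notation, the sufficient population size of [1] is
$$\Big\lceil\sum_m\max\{d_m,\ d_mK_m/(\nu-1)\}\Big\rceil.$$
The exact size (13) replaces this sum of maxima by a maximum of sums. The decoding example of [1] uses video with $d_1=61\cdot73=4453$ and $K_1=9$, and audio with $d_2=1$ and $K_2=8001$. At $\nu=12$ spikes per neuron, the earlier bound asks for $5181$ neurons. Under the hypotheses of Corollary 1, exactly $4454$ are needed. Adding the audio to the video costs one neuron instead of $728$.

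The ratio of the two counts can approach $2$. To see this, fix $K_1$, take $d_2=1$ and $K_2=d_1(\nu-1)$, and let $d_1$ and $\nu-1$ grow through odd values.

**Example 2. (Unequal spike counts)** Let $(d_1,K_1)=(1,9)$ and $(d_2,K_2)=(2,3)$, so that $D=15$. Take three neurons as in Corollary 1. The counts $(n_i)=(5,5,5)$ determine almost every stimulus that produces them, whereas treating all signals at the larger bandwidth would require $27$ measurements. The counts $(9,9,1)$ supply $19$ measurements, yet leave a kernel of dimension $2$, by (11) with $k=3$.

**Example 3. (Failure of the earlier sufficient condition)** Take two scalar modalities with $K_1=K_2=3$, and two neurons with
$$h^1_0=h^2_0=h^1_1=(1,1),\qquad h^2_1=(2,3).$$
The receptive fields have full spectral support and are linearly independent for each modality. With $\nu\ge4$, they meet the sufficient count in Theorem 1 of [1]. Nevertheless, the constant stimulus $(1,-1)$ produces no current in either neuron, so no stimulus is determined. Condition (5) detects this with $S=\{1,2\}$.

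**Example 4. (An exceptional stimulus)** Let all modalities have $K_m=K$, and put $d=\sum_md_m$. Take distinct receptive fields in general position with $h^i_l$ independent of $l$. Give all neurons the same parameters and initial potential. At $u=0$ they fire simultaneously, say $\nu$ times with $2\le\nu\le K$. Then $\operatorname{rank}\Phi\le d(\nu-1)<D$ for every $N$, although (13) holds for large $N$. So "almost every" cannot be replaced by "every" in Theorem 1.

## 6 Conclusion

For ideal IAF circuits with linear receptive fields and trigonometric stimuli, formula (4) gives the exact number of stimulus dimensions that the spikes reveal. It holds for every circuit at almost every stimulus, and it decides which modalities can be decoded. In general position, it yields the exact population size and, dually, the exact number of identification trials. These results concern noiseless spike times. They do not bound the condition number of $\Phi$, and they do not cover leaky or conductance-based neurons.
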